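\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Broadcast Coordination in Mean-Field Teams with Heterogeneous Subteams:
Sharp Worst-Case Loss Rates for Lipschitz Models and a Threshold for Exact
Optimality at $\log_2 e$ Bits per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
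\maketitle

\begin{abstract}
\noindent In a large team made of finitely many symmetric clusters, agents that
randomize independently can do almost as well as a central controller. At a
finite population size a gap remains in general, even if every agent sees the
empirical distribution of every cluster. We determine how much public
communication is needed to reduce this gap. Each of $N$ agents, in clusters of
comparable size, observes its own state, the cluster empirical distributions,
and $B$ bits per stage broadcast by a coordinator who sees all states. We
consider Lipschitz teams with $d$-dimensional post-decision states, over a
finite horizon or under sufficient discounting. For fixed $\varepsilon>0$, large
$N$ and all $B\le(1-\varepsilon)N\log_2e$, the worst-case loss relative to
centralized control has exact order $(N(B+1))^{-1/2}$ if $d=1$,
$N^{-1/2}\ln^{1/2}(e+N/(B+1))$ if $d=2$, and $N^{-1/d}$ if $d\ge3$. Given $d$ and
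$\varepsilon$, one team independent of $N$ and $B$ attains the lower bound
against all policies, including asymmetric ones with common randomness. By
contrast, $N\log_2e+2\log_2N$ bits per stage give zero loss for every team with
compact spaces and continuous data. Thus, for $d\ge3$, no fixed rate below
$\log_2e\approx1.44$ bits per agent improves the worst-case order of
cluster-symmetric independent policies, while every rate above it achieves the
centralized optimum exactly for large $N$.
\end{abstract}

\section{Introduction}
A stochastic team is a collection of agents who minimize a common cost. When the
agents are numerous and interact through empirical distributions, it is natural
to let each of them act on its own state and on a summary of the population.
Mean-field theory shows that this costs nothing in the infinite population
limit. A finite population is different. A central controller can give a task to
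exactly one of the agents in a given state. Agents who decide separately may
duplicate some tasks and omit others, because they know how many agents share
their state but not which ones.

For symmetric teams in discrete time, the centralized problem reduces to a Markov
decision process (MDP) on empirical measures \cite{Bauerle}, and symmetric
independent policies are asymptotically optimal \cite{SSY}. Braun, Sanjari,
Saldi, Blohm and Y\"uksel \cite{BSSBY} extend this theory to finitely many
clusters. Two of their results are our starting point. At each finite $N$, an
optimal joint policy can be computed from the cluster empirical measures and
taken to be cluster-exchangeable \cite[Theorems 3.2 and 3.3]{BSSBY}. As
$N\to\infty$, decentralized policies that are cluster-symmetric and conditionally
independent (C-Sym) become nearly optimal \cite[Corollary 5.2]{BSSBY}. The first
policy is exact but needs someone to hand out the actions. The second can be
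executed locally but is approximate. We ask how far the second result can be
moved towards the first by giving the agents more common information.

Sharing the empirical mean is enough for exact optimality in linear quadratic
teams \cite{AM2}. In general, symmetric policies can be strictly suboptimal even
when the empirical measure is shared \cite{AM1,BK}. For Lipschitz models, Motte
and Pham \cite{MP} bound the loss of policies derived from the limit by a power
of the Wasserstein convergence rate of empirical measures. Mekkaoui and Pham
\cite{MkP} extend such bounds to non-exchangeable agents. In continuous time, see
\cite{JL} for the gap between centralized and distributed control, and
\cite{Munoz} for optimal convergence rates of centralized values. These results
concern fixed information structures and involve no communication budget.

In this paper a coordinator observes all states and broadcasts $B$ bits at each
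stage. This is a dynamic version of the coordination complexity model of
Cummings, Ligett, Radhakrishnan, Roth and Wu \cite{CLRRW}, who prove a linear
lower bound for bipartite matching and construct short messages for separable
convex programs. Coordination capacity \cite{CPC} is also related, but it concerns
limiting empirical distributions, and at that level our agents need no message.
The issue here is the speed of convergence, for costs that need not be convex.

Our arguments use several known ideas. The constant $\log_2e$ is that of minimal
perfect hashing \cite{Mehlhorn,FK}. It also governs collision-free scheduling
\cite{KY}. Song, Attiah and Yu \cite{SAY} deliver exchangeable messages to a
random set of users with linear overhead, and with logarithmic overhead for
finite alphabets. Our exact implementation in Section \ref{sec:exact} is a direct
adaptation of these random codebook constructions. The link between random codes
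and small ball probabilities is familiar from functional quantization
\cite{DFMS}. We also use the matching theorem of Ajtai, Koml\'os and Tusn\'ady
\cite{AKT}, the Fourier method of \cite{BL}, and the van der Waerden and Bregman
inequalities for permanents \cite{Gurvits,Bregman}. What is new, to our
knowledge, is the sharp tradeoff between loss and message length below the
hashing rate, and the fact that a fixed Lipschitz team can need almost all of
that rate.

Section \ref{sec:model} introduces the teams and the broadcast information
structure. Section \ref{sec:exact} treats exact optimality, Section
\ref{sec:upper} bounds the loss for shorter messages, and Section \ref{sec:lower}
constructs a team for which these bounds cannot be improved. The contributions
are as follows, for clusters of comparable size.
\begin{enumerate}[1.]
\item Our main result, Theorem \ref{thm:lower}, gives for each $d$ and
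$\varepsilon$ a fixed Lipschitz team with $d$-dimensional post-decision states.
For large $N$ and all $B\le(1-\varepsilon)N\log_2e$, every $B$-bit policy loses
at least a constant multiple of
\begin{equation}\label{eq:psi}
\psi_d(N,B):=\begin{cases}
(N(B+1))^{-1/2},&d=1,\\[2pt]
N^{-1/2}\ln^{1/2}\big(e+\frac{N}{B+1}\big),&d=2,\\[2pt]
N^{-1/d},&d\ge3.
\end{cases}
\end{equation}
\item Theorem \ref{thm:upper} gives the matching upper bound for every team in
this Lipschitz class (Assumption \ref{ass:lip}), when the empirical measures are
shared. The coordinator picks the best of $2^B$ draws from a C-Sym policy. The
proof rests on a small deviation inequality for independent points with
arbitrary laws whose sum is integer-valued (Proposition \ref{prop:small}).
\item With the empirical measures shared, $N\log_2e+2\log_2N$ bits per stage give
exact optimality under the compactness and continuity hypotheses of \cite{BSSBY}
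alone (Theorem \ref{thm:exact}). Hence $\log_2e$ bits per agent is the sharp
worst-case threshold (Corollary \ref{cor:main}).
\end{enumerate}

\section{Cluster Team Models with a Broadcast Channel}\label{sec:model}
We first recall the finite population model of \cite{BSSBY}. We then define the
policies under study and the regularity needed for quantitative bounds.

\subsection{Finite Population Teams}
The agents $1,\dots,N$ are divided into clusters $\mc C_1,\dots,\mc C_M$ of sizes
$N_j\ge\alpha N$, where $M$ and $\alpha>0$ are fixed. Agent $i\in\mc C_j$ has
state $x^i_t\in\X^j$ and action $u^i_t\in\U^j$. We write $\mu^j_t$ for the
empirical measure of the states in $\mc C_j$, and
$\mu_t=(\mu^1_t,\dots,\mu^M_t)$. The dynamics and stagewise cost are
\[
x^i_{t+1}=f_j(x^i_t,u^i_t,\mu_t,w^i_t),\qquad
c^N(x^{1:N}_t,u^{1:N}_t)=\sum_{j=1}^M\frac1{N_j}\sum_{i\in\mc C_j}c^j(x^i_t,u^i_t,\mu_t).
\]
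All initial states and disturbances are independent. The law of $x^i_0$ and the
law of $w^i_t$ depend only on the cluster of $i$. Fix $\beta\in(0,1)$ and a horizon
$2\le T\le\infty$. A policy $\pi$ has cost
$J^N(\pi)=\E^\pi\sum_{t<T}\beta^tc^N(x^{1:N}_t,u^{1:N}_t)$, and $J^{N,*}$ is the
infimum over all centralized policies. The following is
\cite[Assumption 2.1(i)--(iii)]{BSSBY}.

\begin{assumption}\label{ass:cont}
Each $\X^j$ and $\U^j$ is a compact metric space. Each $c^j\ge0$ is continuous, and
so is $f_j(\cdot,\cdot,\cdot,w)$ for every $w$. Measures carry the weak topology.
\end{assumption}

Let $V_t$ be the optimal centralized cost-to-go, with $V_T=0$ if $T<\infty$. The
\emph{excess} of a joint action is
\[
\ell_t(x^{1:N},u^{1:N}):=c^N(x^{1:N},u^{1:N})
+\beta\,\E[V_{t+1}(x^{1:N}_{t+1})\mid x^{1:N},u^{1:N}]-V_t(x^{1:N})\ge0.
\]
We use the reduction to a measure-valued MDP in the following form
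\cite[Theorems 3.2 and A.2]{BSSBY}. Under Assumption \ref{ass:cont}, $V_t$ depends
on the joint state only through its empirical measures $\mu$. There is a
measurable map $\mu\mapsto\theta_t(\mu)=(\theta^1,\dots,\theta^M)$, where $\theta^j$
is an $N_j$-point empirical measure on $\X^j\times\U^j$ with first marginal
$\mu^j$. The excess is zero whenever the state-action empirical measures of the
clusters equal $\theta_t(\mu)$.

\subsection{The Broadcast Information Structure and Lipschitz Teams}
\begin{definition}[$B$-Bit Policies]
Let $B\ge0$ be an integer. A $B$-bit policy consists of a random variable
$\omega$, independent of the initial states and disturbances, and measurable maps
\[
z_t=\chi_t(x^{1:N}_{0:t},\omega)\in\{1,\dots,2^B\},\qquad
u^i_t=\gamma^i_t(x^i_{0:t},u^i_{0:t-1},\mu_{0:t},z_{0:t},\omega).
\]
The \emph{loss} $\Delta^N(B)$ is the infimum of $J^N(\pi)-J^{N,*}$ over $B$-bit
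policies.
\end{definition}

The maps $\gamma^i_t$ may differ between agents, and $\omega$ covers both private
and common randomization. The decentralized policies of \cite{BSSBY} use the
deterministic limiting flow in place of $\mu_t$, so they are $0$-bit policies. A
public discussion among the agents with at most $2^B$ possible transcripts per
stage is also covered, since the coordinator can simulate it.

We equip $[0,1]^d$ with the maximum norm $|\cdot|$. Let $W_1$ be the Wasserstein
distance, $W(\mu,\mu')=\sum_jW_1(\mu^j,\mu'^j)$, and $\mathsf d$ the metric of a
state space.

\begin{assumption}[Lipschitz Teams of Dimension $d$]\label{ass:lip}
There are constants $L,L_1\ge1$ and $L_2\ge0$ such that the following hold for
every $j$, with expectations taken over $w$.
\begin{enumerate}[(i)]
\item $|c^j(x,u,\mu)-c^j(x',u,\mu')|\le L\,(\mathsf d(x,x')+W(\mu,\mu'))$.
\item $\E\,\mathsf d(f_j(x,u,\mu,w),f_j(x',u,\mu',w))\le L_1\mathsf d(x,x')+L_2W(\mu,\mu')$.
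\item $f_j(x,u,\mu,w)=\bar f_j(g_j(x,u,\mu),\mu,w)$ for measurable maps $\bar f_j,g_j$,
where the \emph{post-decision state} $g_j$ takes values in $[0,1]^d$ and
$\E\,\mathsf d(\bar f_j(y,\mu,w),\bar f_j(y',\mu,w))\le L|y-y'|$.
\item Either $T<\infty$ or $\beta(L_1+ML_2)<1$.
\end{enumerate}
\end{assumption}

Condition (iii) holds for deterministic dynamics on $[0,1]^d$, whatever the action
space. It also holds, with $g_j(x,u,\mu)=(x,u)$, if $\X^j\times\U^j=[0,1]^d$ and
$f_j$ is Lipschitz in $(x,u)$. Below, $C$ and $\kappa$ denote positive constants
that may change from line to line. They depend only on
$d,M,\alpha,\beta,T,L,L_1,L_2$, and in Section \ref{sec:lower} also on
$\varepsilon$. The next lemma is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:dp}
Under Assumption \ref{ass:cont}, every policy satisfies
\begin{equation}\label{eq:pd}
J^N(\pi)-J^{N,*}=\sum_{t<T}\beta^t\,\E^\pi\ell_t(x^{1:N}_t,u^{1:N}_t).
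\end{equation}
Suppose also that Assumption \ref{ass:lip} holds. Let $u,u'$ be joint actions at
the joint state $x$, and let $\vartheta^j,\vartheta'^j$ be the resulting empirical
measures of post-decision states in $\mc C_j$. Then, for a constant $C_0$,
\begin{equation}\label{eq:lip}
\ell_t(x,u)-\ell_t(x,u')\le c^N(x,u)-c^N(x,u')+C_0\sum_jW_1(\vartheta^j,\vartheta'^j).
\end{equation}
\end{lemma}

\section{Exact Optimality of Broadcast Policies above the Threshold}\label{sec:exact}
Every agent can compute $\theta_t(\mu_t)$. To implement it, agents with the same
cluster and state only need distinct ranks. A perfect hash function provides
these, as in \cite{Mehlhorn,FK,KY,SAY}.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass:cont} hold. If $B\ge N\log_2e+2\log_2N$, then a
deterministic $B$-bit policy attains $J^{N,*}$.
\end{theorem}
\begin{proof}
Fix positive integers $n_1,\dots,n_r$ with sum $N$. Draw a table whose entries
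$H(i,k)$ are independent and uniform on $\{1,\dots,n_k\}$, for $i\le N$ and $k\le r$.
Let $(S_1,\dots,S_r)$ be a partition of the agents with $|S_k|=n_k$. Say that the
table \emph{ranks} this partition if $H(\cdot,k)$ is injective on $S_k$ for every
$k$. This has probability $\prod_kn_k!/n_k^{n_k}\ge e^{-N}$. There are at most $N!$
such partitions, and
\[
N!\,(1-e^{-N})^{2^B}\le N!\,e^{-N^2}<1.
\]
Hence some list of $2^B$ tables contains a table ranking each partition. Fix one
such list for each $(n_1,\dots,n_r)$.

Put Borel linear orders on the state and action spaces. At time $t$, group the
agents by cluster and state, and order the groups lexicographically. From $\mu_t$
and its own state, each agent knows the group sizes and the index $k$ of its
group. The coordinator names the first table $H$ in the list that ranks this
partition. The measures $\theta_t(\mu_t)$ assign $n_k$ actions to group $k$, counted
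with multiplicity, and agent $i$ takes the $H(i,k)$-th of them. The state-action
empirical measures then equal $\theta_t(\mu_t)$. All excesses vanish, and
\eqref{eq:pd} gives the result.
\end{proof}

For finite state and action spaces it is enough that each action be taken the
right number of times. By the method of types, a random table achieves this with
probability at least $(N+1)^{-\sum_j|\X^j||\U^j|}$, so $O(\log N)$ bits suffice.
Section \ref{sec:lower} shows that no such saving is possible in general, already
for scalar actions.

\section{Near Optimality of Broadcast Policies below the Threshold}\label{sec:upper}
With fewer bits, the coordinator can still choose among many independent draws
from a C-Sym policy. To analyze this choice, we need a lower bound on the
probability that one draw is unusually close to its mean.

\subsection{Small Deviations of Independent Ensembles}
For $a\ge0$ define
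\[
\rho(a):=\sqrt a\ \ (d=1),\qquad \rho(a):=\sqrt{a\ln(e+a)}\ \ (d=2),\qquad
\rho(a):=a^{1-1/d}\ \ (d\ge3).
\]
This function is increasing and concave; for $d=2$ it is a geometric mean of
concave functions. Also $\rho(0)=0$, and $\rho(a)\ge\sqrt a$ for $a\ge1$.

Throughout, $1/h$ is a positive integer and $K=h^{-d}$. We partition $[0,1]^d$ into
cubic cells $D_1,\dots,D_K$ of side $h$, ordered so that consecutive cells are
adjacent. Since $\psi_d(N,B)=N^{-1}(B+1)^{1-1/d}\rho(N/(B+1))$,
\begin{equation}\label{eq:scale}
N^{-1}hK\rho(N/K)\asymp\psi_d(N,B)\quad\text{whenever }K\asymp B+1,
\end{equation}
where $\asymp$ means equality up to constant factors. For a signed measure $\nu$ on
$[0,1]^d$ let
\[
\|\nu\|_h:=\sup\Big\{\int\phi\,d\nu:\ \phi\text{ is $1$-Lipschitz},\ |\phi|\le h\Big\}.
\]
In particular, $\|\cdot\|_1$ denotes the case $h=1$. On differences of probability
measures it equals $W_1$. The following estimate is proved in Appendix \ref{app:B}.

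\begin{lemma}\label{lem:fourier}
Let $\xi_1,\dots,\xi_n$ be independent random signed measures on $[0,1]^d$, each with
finitely many values, mean zero and total variation at most $2$. Suppose
$\sum_i\E|\xi_i|(D_k)\le2n_k$ for integers $n_k\ge0$ with sum $n$. Then
$\nu=\sum_i\xi_i$ satisfies
\[
\E\|\nu\|_h\le\E\sum_{k=1}^K\big\|\nu|_{D_k}\big\|_h\le ChK\rho(n/K).
\]
\end{lemma}

This controls the fluctuations inside the cells. For the cell counts we use the
van der Waerden inequality in the form given by Gurvits \cite{Gurvits}: every
nonnegative $n\times n$ matrix $A$ satisfies
\begin{equation}\label{eq:vdw}
\per A\ge\frac{n!}{n^n}\inf_{t_1,\dots,t_n>0}\frac{\prod_i\sum_lA_{il}t_l}{\prod_lt_l}.
\end{equation}

\begin{lemma}\label{lem:perm}
Let $(I_i,\zeta_i)_{i\le n}$ be independent pairs, with $I_i\in\{1,\dots,K\}$ and
$\zeta_i$ bounded and centered. Suppose each $n_k=\sum_iP(I_i=k)$ is a positive
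integer. Let $\mc E$ be the event that, for every $k$, exactly $n_k$ of the $I_i$
equal $k$. Then
\[
\E\big[e^{-\sum_i\zeta_i}\mathbf 1_{\mc E}\big]\ge e^{-K}(n/K)^{-(K-1)/2}.
\]
\end{lemma}
\begin{proof}
Let $A$ have $n_k$ columns of type $k$, with entry
$\E[e^{-\zeta_i}\mathbf 1_{\{I_i=k\}}]$ in row $i$. The expectation in the statement
is $\per A/\prod_kn_k!$. Given $t_1,\dots,t_n>0$, let $\bar t_k$ be their average over
the columns of type $k$. By Jensen's inequality,
\[
\sum_lA_{il}t_l=\E\big[e^{-\zeta_i}n_{I_i}\bar t_{I_i}\big]\ge\prod_k(n_k\bar t_k)^{P(I_i=k)}.
\]
The product over $i$ is at least
$\prod_k(n_k\bar t_k)^{n_k}\ge\prod_kn_k^{n_k}\prod_lt_l$, by the AM--GM inequality.
Now use \eqref{eq:vdw} and the bounds $\sqrt q\le q!\,e^qq^{-q}\le e\sqrt q$ for
$q\ge1$. The expectation is at least
\[
\frac{n!}{n^n}\prod_k\frac{n_k^{n_k}}{n_k!}\ge e^{-K}\sqrt n\prod_kn_k^{-1/2}
\ge e^{-K}\sqrt n\,(n/K)^{-K/2},
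\]
which implies the claim.
\end{proof}

Prescribing every cell count would cost a logarithmic number of bits per cell. We
avoid this by adding auxiliary agents between adjacent cells. They absorb small
errors in the counts, and the cost per cell becomes constant.

\begin{proposition}\label{prop:small}
Let $n,K\le N$. Let $(Y_i,\zeta_i)_{i\le n}$ be independent pairs taking finitely
many values, with $Y_i\in[0,1]^d$ and $\E\zeta_i=0$. Suppose that the sum of the laws
$\mc L(Y_i)$ is an integer-valued measure. Put
$\nu=\sum_i(\delta_{Y_i}-\mc L(Y_i))$, $a=\lceil N/K\rceil$ and
$\lambda=1/(h\rho(a))$. Then
\[
\E\exp\Big\{-\lambda\Big(\sum_i\zeta_i+\|\nu\|_1\Big)\Big\}\ge e^{-CK},
\]
where $C$ depends only on $d$.
\end{proposition}
\begin{proof}
Let $v_k$ be the center of $D_k$. Set $F_k=\nu(D_1\cup\dots\cup D_k)$ and
$\Gamma=\sum_k\|\nu|_{D_k}\|_h$. If $\phi$ is $1$-Lipschitz, then
$|\phi-\phi(v_k)|\le h$ on $D_k$ and $|\phi(v_k)-\phi(v_{k+1})|\le h$. Since $F_K=0$,
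summation by parts gives
\begin{equation}\label{eq:split}
\sum_i\zeta_i+\|\nu\|_1\le\Theta+\Gamma,\qquad\text{where }
\Theta:=\sum_i\zeta_i+h\sum_{k<K}|F_k|.
\end{equation}

For each $k<K$, add $2a$ independent auxiliary agents, each choosing cell $k$ or
cell $k+1$ with probability $1/2$. Let $a+\Xi_k$ of them choose cell $k$. For integers
$|q|\le a$,
\[
b(q):=P(\Xi_k=q)=b(0)\prod_{l=1}^{|q|}\Big(1-\frac{2l-1}{a+l}\Big)
\le\frac{e^{-q^2/(2a)}}{\sqrt a}\le\frac2{\sqrt a}\,e^{-|q|/\sqrt a},
\]
and $b(q)=0$ for $|q|>a$.

The enlarged population has at most $3aK$ members, and its expected cell counts
are positive integers. Its count in the first $k$ cells differs from its mean by
$F_k+\Xi_k$. So all cell counts equal their means if and only if $\Xi_k=-F_k$ for all
$k<K$. Apply Lemma \ref{lem:perm}, with $\lambda\zeta_i/2$ for the original agents and
$0$ for the auxiliary ones. Integrating out the auxiliary agents gives
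\[
\E\Big[e^{-\lambda\sum_i\zeta_i/2}\prod_{k<K}b(F_k)\Big]\ge e^{-K}(3a)^{-(K-1)/2}.
\]
Insert the bound on $b$. The powers of $a$ cancel, and $\lambda h\le1/\sqrt a$, so
\[
\E e^{-\lambda\Theta/2}\ge e^{-K}(2\sqrt3)^{-(K-1)}\ge e^{-3K}.
\]

Changing one $Y_i$ changes $\Gamma$ by at most $2h$. The bounded differences
inequality \cite{McDiarmid} and Lemma \ref{lem:fourier} give
$\E e^{\lambda\Gamma}\le\exp(\lambda\E\Gamma+\lambda^2h^2n/2)\le e^{CK}$. By the
Cauchy--Schwarz inequality,
\[
\E e^{-\lambda(\Theta+\Gamma)}\ge\frac{(\E e^{-\lambda\Theta/2})^2}{\E e^{\lambda\Gamma}}\ge e^{-CK}.
\]
Together with \eqref{eq:split}, this proves the proposition.
\end{proof}

\subsection{Selection among Cluster-Symmetric Draws}
At time $t$, disintegrate the components of $\theta_t(\mu_t)$ as
$\theta^j(dx,du)=\mu^j_t(dx)\pi^j(du|x)$. A \emph{draw} is a joint action
$U^{1:N}$ with independent coordinates $U^i\sim\pi^j(\cdot|x^i_t)$, $i\in\mc C_j$.
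Fresh uniform variables contained in $\omega$ generate $2^B$ independent draws, and
each agent can compute its own coordinate of each one. The coordinator broadcasts
the index of a draw with the smallest excess. For $B=0$ this is a C-Sym policy.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:cont} and \ref{ass:lip} hold, and let $0\le B\le2N$. The
policy just described has loss at most $C\psi_d(N,B)$.
\end{theorem}
\begin{proof}
By \eqref{eq:pd}, it suffices to bound the expected excess uniformly in the time
and the joint state. Fix both, and let $\ell\ge0$ be the excess of one draw. For
$i\in\mc C_j$ put $Y_i=g_j(x^i,U^i,\mu)$ and $c_i=c^j(x^i,U^i,\mu)$. Let
$\nu_j=\sum_{i\in\mc C_j}(\delta_{Y_i}-\mc L(Y_i))$.

The laws of $(x^i,U^i)$, $i\in\mc C_j$, add up to the integer-valued measure
$N_j\theta^j$. Apply \eqref{eq:lip} with a joint action $u'$ that realizes
$\theta_t(\mu)$. Since $N_j\ge\alpha N$,
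\begin{equation}\label{eq:draw}
\ell\le\frac{C_0}{\alpha N}\sum_j\Big(\sum_{i\in\mc C_j}\zeta_i+\|\nu_j\|_1\Big),
\qquad\zeta_i:=\frac{\alpha N}{C_0N_j}(c_i-\E c_i).
\end{equation}
Lemma \ref{lem:fourier} with $h=1$ gives $\E\ell\le C\rho(N)/N$.

The summands in \eqref{eq:draw} are independent over $j$. By Proposition
\ref{prop:small}, there is $C_1\ge1$ such that
$\E\exp(-\lambda\alpha N\ell/C_0)\ge e^{-C_1K}$ for every $d$-th power $K\le N$. For
$X\ge0$ we have $\E e^{-X}\le P(X\le r)+e^{-r}$. Taking $r=C_1K+1$, we obtain
\begin{equation}\label{eq:ball}
P\big(\ell\le CN^{-1}hK\rho(N/K)\big)\ge\tfrac12e^{-C_1K}.
\end{equation}

If $B<4C_1$, the bound on $\E\ell$ suffices. Otherwise let $K$ be the largest $d$-th
power not exceeding $B/(4C_1)$. Then $K\le N$ and $K\asymp B+1$. By \eqref{eq:scale}
and \eqref{eq:ball}, each draw has excess at most $C\psi_d(N,B)$ with probability at
least $2^{-B/2-1}$. The first $2^B-1$ draws all fail with probability at most
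$\exp(-2^{B/2}/4)\le C/(B+1)$. On that event we bound the smallest excess by the
excess of the last draw, which is independent of the others. Hence
\[
\E[\text{smallest excess}]\le C\psi_d(N,B)+\frac{C\rho(N)}{N(B+1)}\le C\psi_d(N,B),
\]
because $\rho(N)/(B+1)\le\rho(N/(B+1))$ by concavity.
\end{proof}

\section{A Single Team Attaining the Worst Case}\label{sec:lower}
We now construct a team in which each agent receives a random label that confines
it to one region. The agents must spread evenly over the regions in one step. The
cost rewards even spreading at every scale, which allows the same team to serve
for all $N$ and $B$.

\subsection{The Deployment Team}\label{sec:team}
For $q\ge1$, partition $[0,1]^d$ into $q$ boxes of volume $1/q$ as follows. A box that
is to contain $q'\ge2$ pieces has its longest side cut in the ratio
$\lfloor q'/2\rfloor:\lceil q'/2\rceil$, and we recurse. Each cut leaves at least a
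third of that side, so the ratio of longest to shortest side stays at most $3$. The
final boxes therefore have sides between $q^{-1/d}/3$ and $3q^{-1/d}$. Let $G_q$ be
the set of their centers, and $G_0=\emptyset$. Points of $G_q$ are at least
$q^{-1/d}/3$ apart, and every $1$-Lipschitz $\phi$ satisfies
\begin{equation}\label{eq:quad}
\Big|\sum_{v\in G_q}\phi(v)-q\int_{[0,1]^d}\phi\Big|\le2q^{1-1/d}.
\end{equation}

Fix $\varepsilon\in(0,1)$. Since $(s!)^{1/s}/s\to1/e$, we can choose an integer
$s\ge2$ and $\delta\in(0,1/4]$ such that
\begin{equation}\label{eq:param}
(2/\delta)^{8\delta}\big((s!)^{1/s}/s\big)^{1-2\delta}<e^{-(1-\varepsilon/2)}.
\end{equation}
Set $\sigma=1/(6s)$ and $\eta=\sigma\delta/16$. For each \emph{label}
$x\in\{1,\dots,s\}$ define
\[
\iota_x(u)=\frac{u+(2x-2)(1,\dots,1)}{2s},\qquad Q_x=\iota_x([0,1]^d).
\]
The cubes $Q_x$ have side $1/(2s)$ and are at least $1/(2s)$ apart. For a nonzero
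vector $m=(m_1,\dots,m_s)$ of nonnegative integers, write $\bar m=\sum_xm_x$. Let
$\tau_m$ be the uniform measure on $\bigcup_x\iota_x(G_{m_x})$. We call its $\bar m$
atoms \emph{sites}. They are at least $\sigma\bar m^{-1/d}$ apart.

\begin{definition}[Deployment Team]
Every cluster has action space $[0,1]^d$ and state space
$\{1,\dots,s\}\sqcup[0,1]^d$, where each label is at distance $1$ from all other
states. Initial states are uniform on the labels. Under action $u$, an agent at
label $x$ moves to $\iota_x(u)$, and an agent in $[0,1]^d$ stays where it is. The costs
are $c^j(x,u,\mu)=\Phi(\mu^j)$, where
\[
\Phi(\vartheta):=\inf_m\big\{W_1(\vartheta,\tau_m)+\eta\,\bar m^{-1/d}\big\}.
\]
\end{definition}

The function $\Phi$ is $1$-Lipschitz with values in $[0,2]$. Taking the next state as
the post-decision state, Assumptions \ref{ass:cont} and \ref{ass:lip} hold with
$L=L_1=1$ and $L_2=0$, for every $\beta$ and $T$.

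The cost at time $0$ does not depend on the policy, and nobody moves after time $1$.
A central controller therefore minimizes each $\Phi(\mu^j_1)$ separately, given the
labels. It can make $\mu^j_1=\tau_m$, with $m$ the vector of label counts, so this
minimum is at most $\eta N_j^{-1/d}$. Consequently every policy satisfies
\begin{equation}\label{eq:gap}
J^N(\pi)-J^{N,*}\ge\beta\sum_j\E\big(\Phi(\mu^j_1)-\eta N_j^{-1/d}\big)_+.
\end{equation}

The lower bounds use only that the first message is discrete and that its
conditional entropy, in bits, satisfies
\begin{equation}\label{eq:entropy}
H(z_0\mid\mu_0,\omega)\le B.
\end{equation}
They thus also cover prefix codes of mean length at most $B$. We need the following
standard form of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $X$ and $Z$ be discrete random variables and $\mc G$ a $\sigma$-field. For each
value $z$, let $\mc E_z\in\sigma(X)\vee\mc G$ satisfy $P(\mc E_z\mid\mc G)\le2^{-b}$,
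where $b>0$. Then $P(\mc E_Z)\le(H(Z\mid\mc G)+1)/b$.
\end{lemma}
\begin{proof}
Compare the true law with the law under which $X$ and $Z$ are conditionally
independent given $\mc G$, with the same conditional marginals. The relative entropy
is $I(X;Z\mid\mc G)\le H(Z\mid\mc G)$. Under the second law, $\mc E_Z$ has probability
at most $2^{-b}$. By data processing, the relative entropy is at least
$bP(\mc E_Z)-1$.
\end{proof}

\subsection{Lower Bound: Part I}
We first show that the loss stays of order at least $N^{-1/d}$ almost up to the
threshold. A low cost forces a nearly perfect matching of agents to sites, and
local rules rarely produce one. We count matchings with Bregman's inequality
\cite{Bregman}: a square $0$--$1$ matrix with positive row sums $r_i$ has permanent
at most $\prod_i(r_i!)^{1/r_i}$.

\begin{lemma}\label{lem:bregman}
Let $n$ agents have independent uniform labels $x^i$. Fix arbitrary maps
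$\gamma^i:\{1,\dots,s\}\to[0,1]^d$, and let $\vartheta$ be the empirical measure of the
positions $\iota_{x^i}(\gamma^i(x^i))$. For all $n$ large enough, independently of the
maps,
\[
P\big(\Phi(\vartheta)<\eta((1-\delta)n)^{-1/d}\big)\le e^{-(1-\varepsilon/2)n}.
\]
\end{lemma}
\begin{proof}
On this event, some $m$ satisfies $\bar m>(1-\delta)n$ and
$W_1(\vartheta,\tau_m)\le2\eta n^{-1/d}$. Put $r=\sigma n^{-1/d}/8$. Call a site
\emph{filled} if some agent is within distance $r$ of it. The fraction of unfilled
sites is at most $W_1(\vartheta,\tau_m)/r\le\delta$.

Let $v=(\bar m/n)^{1/d}$. By volume comparison, at most
$(1+2r\bar m^{1/d}/\sigma)^d=(1+v/4)^d$ sites lie within distance $r$ of any point.
Hence $(1-\delta)v^d\le(1+v/4)^d$, which gives $3v/4\le1+v/4$, or $v\le2$. The sites
are then at least $4r$ apart, so each agent fills at most one. It follows that
$\bar m\le n/(1-\delta)\le(1+2\delta)n$. Moreover, at least
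$p:=\lceil(1-2\delta)n\rceil$ distinct agents fill distinct sites.

Now fix any $m$ with $\bar m\le(1+2\delta)n$. Join agent $i$ to every site that it would
fill under one of its $s$ labels. Each agent has at most $s$ neighbors. A site in $Q_x$
can be filled only under label $x$, because $r<1/(2s)$. So a given matching of size $p$
in this graph is realized with probability $s^{-p}$. Since $(k!)^{1/k}$ increases with
$k$, Bregman's inequality bounds the number of such matchings by
\[
\binom np\binom{\bar m}p(s!)^{p/s}.
\]
Each binomial coefficient is at most $\binom{n'}{n'-p}$, where
$n'=\lfloor(1+2\delta)n\rfloor$. Since $n'-p\le4\delta n\le n'\le2n$, this is at most
$(en'/(4\delta n))^{4\delta n}\le(2/\delta)^{4\delta n}$. A union bound over $m$ shows
that the probability in the statement is at most
\[
(2n+1)^s(2/\delta)^{8\delta n}\big((s!)^{1/s}/s\big)^{(1-2\delta)n}.
\]
The claim follows from \eqref{eq:param}.
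\end{proof}

\begin{proposition}\label{prop:high}
If $N$ is large and $B\le(1-\varepsilon)N\log_2e$, then every policy satisfying
\eqref{eq:entropy} has loss at least $\kappa N^{-1/d}$ in the deployment team.
\end{proposition}
\begin{proof}
Call cluster $j$ \emph{good} if $\Phi(\mu^j_1)<\eta((1-\delta)N_j)^{-1/d}$. Given
$\omega$, each value $z$ of $Z=(\mu_0,z_0)$ specifies a map from labels to actions for
every agent. Let $\mc E_z$ be the event that all clusters are good when these maps are
applied to the actual labels. The labels are independent of each other and of
$\omega$, so Lemma \ref{lem:bregman} gives
$P(\mc E_z\mid\omega)\le e^{-(1-\varepsilon/2)N}$.

We have $H(Z\mid\omega)\le B+Ms\log_2(N+1)$. By Lemma \ref{lem:fano}, for large $N$,
\[
P(\text{all clusters are good})\le\frac{B+Ms\log_2(N+1)+1}{(1-\varepsilon/2)N\log_2e}
\le1-\frac\varepsilon3.
\]
If cluster $j$ is not good, the positive part in \eqref{eq:gap} is at least
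$\eta((1-\delta)^{-1/d}-1)N^{-1/d}$. This proves the proposition.
\end{proof}

\subsection{Lower Bound: Part II}
Proposition \ref{prop:high} settles the case $d\ge3$. For $d\le2$ and short messages,
the main error comes from larger spatial scales. For a finite multiset $A$ of points
in $[0,1]^d$ define
\[
R_h(A):=\E\Big\|\sum_{v\in A}\epsilon_v\delta_v\Big\|_h,
\]
with independent uniform signs $\epsilon_v$. By Jensen's inequality and the triangle
inequality, $R_h$ is increasing and subadditive in $A$. If $|A|=|A'|$, then
\begin{equation}\label{eq:stable}
|R_h(A)-R_h(A')|\le\Big\|\sum_{v\in A}\delta_v-\sum_{v\in A'}\delta_v\Big\|_h.
\end{equation}
Indeed, by Kantorovich duality the right side is the least cost of a matching between
$A$ and $A'$ in the metric $\min(|v-v'|,2h)$. Giving matched points the same sign proves
\eqref{eq:stable}. The next lemma is deduced from \cite{AKT} in Appendix \ref{app:B}.

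\begin{lemma}\label{lem:akt}
For $d\le2$ there are $a_0,\kappa>0$, depending only on $d$, such that
$R_h(G_q)\ge\kappa hK\rho(q/K)$ whenever $q/K\ge a_0$.
\end{lemma}

We will also use that, for $d\le2$,
\begin{equation}\label{eq:neglect}
\frac{n^{1-1/d}}{hK\rho(n/K)}=\frac{(n/K)^{1-1/d}}{\rho(n/K)}\longrightarrow0
\qquad\text{as }n/K\to\infty.
\end{equation}

\begin{proposition}\label{prop:low}
Let $d\le2$. There is $\kappa_0>0$ such that, if $N$ is large and $B\le\kappa_0N$, every
policy satisfying \eqref{eq:entropy} has loss at least $\kappa\psi_d(N,B)$ in the
deployment team.
\end{proposition}
\begin{proof}
We use only the first cluster. Put $n=N_1$, let $S\subset\mc C_1$ be the set of agents
with label $1$, and let $q=|S|$. The event
\begin{equation}\label{eq:typ}
n/(2s)\le q\le3n/4
\end{equation}
has probability tending to one. Condition on $\mc G=\sigma(\mu_0,\omega)$ and assume
\eqref{eq:typ}. Then $S$ is a uniform $q$-subset of $\mc C_1$.

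Fix a possible message $z$, without conditioning on $z_0=z$. Let $v_i$ be the action that
agent $i$ takes under label $1$ and message $z$. Let $A=(v_i)_{i\in\mc C_1}$ and
\[
\Psi_z:=\Big\|\sum_{i\in S}\delta_{v_i}-\sum_{v\in G_q}\delta_v\Big\|_h.
\]
We bound the mean of $\Psi_z$ from below, whatever the points $v_i$ are.

Let $S'$ contain each agent independently with probability $p=q/n$. We can couple it with
$S$ so that one set contains the other, and then $\E|S\triangle S'|\le\sqrt n$. Let $S''$
be an independent copy of $S'$. The variables
$\mathbf 1_{S'}(i)-\mathbf 1_{S''}(i)$ are independent and symmetric, with mean absolute
value $2p(1-p)\ge1/(4s)$. The triangle inequality and Jensen's inequality give
\[
2(\E\Psi_z+h\sqrt n)\ge
\E\Big\|\sum_i\big(\mathbf 1_{S'}(i)-\mathbf 1_{S''}(i)\big)\delta_{v_i}\Big\|_h
\ge\frac{R_h(A)}{4s}.
\]
On the other hand, \eqref{eq:stable} and monotonicity give $R_h(G_q)\le R_h(A)+\Psi_z$.
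Therefore
\[
R_h(G_q)\le(1+8s)\,\E\Psi_z+8sh\sqrt n.
\]
If $N/K$ is large enough, Lemma \ref{lem:akt} shows that the left side is at least
$\kappa hK\rho(N/K)$, and $hK\rho(N/K)\ge h\sqrt{NK}$. The term $8sh\sqrt n$ can thus be
absorbed when $K$ is large. Hence there are constants $K_0,a_1,\kappa_1>0$ such that
\[
\E\Psi_z\ge2\kappa_1hK\rho(N/K)\qquad\text{whenever }K_0\le K\le N/a_1.
\]

Exchanging one element of $S$ changes $\Psi_z$ by at most $2h$. Revealing the elements of
$S$ in random order gives a Doob martingale with $q$ increments bounded by $2h$. By Azuma's
inequality \cite{McDiarmid},
\begin{equation}\label{eq:tail}
P\big(\Psi_z\le\kappa_1hK\rho(N/K)\bigm|\mc G\big)
\le\exp\Big(-\frac{\kappa_1^2h^2NK}{8qh^2}\Big)\le2^{-\kappa_2K},
\qquad\kappa_2:=\kappa_1^2/8.
\end{equation}

Next we compare $\Psi_{z_0}$ with the cost. Both measures in its definition have mass $q$,
so we may subtract from each test function its Lebesgue integral. Let $\phi$ be
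$1$-Lipschitz with integral zero, so that $|\phi|\le1$. The function equal to
$\phi\circ\iota_1^{-1}$ on $Q_1$ and to zero on the other $Q_x$ is $2s$-Lipschitz on
$\bigcup_xQ_x$. By \eqref{eq:quad}, its integral against any $\tau_m$ is at most
$2\bar m^{-1/d}$. Thus
\[
\frac1n\sum_{i\in S}\phi(u^i_0)\le\inf_m\big\{2sW_1(\mu^1_1,\tau_m)+2\bar m^{-1/d}\big\}
\le\frac{2s}\eta\Phi(\mu^1_1).
\]
Applying \eqref{eq:quad} to $G_q$ gives $\Psi_{z_0}\le(2sn/\eta)\Phi(\mu^1_1)+2n^{1-1/d}$.
Equivalently,
\begin{equation}\label{eq:cost}
\Phi(\mu^1_1)-\eta n^{-1/d}\ge\frac{\eta}{2sn}\big(\Psi_{z_0}-(2+2s)n^{1-1/d}\big).
\end{equation}
By \eqref{eq:neglect}, we may enlarge $a_1$ so that
$(2+2s)N^{1-1/d}\le\frac12\kappa_1hK\rho(N/K)$ for all $K\le N/a_1$.

Finally, let $K$ be the smallest $d$-th power that is at least
$\max\{K_0,4(B+1)/\kappa_2\}$. Then $K\asymp B+1$. If $\kappa_0$ is small and $N$ is large,
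also $K\le N/a_1$. Let $\mc E_z$ be the intersection of \eqref{eq:typ} with the event in
\eqref{eq:tail}. Lemma \ref{lem:fano} gives $P(\mc E_{z_0})\le1/4$. So, for large $N$,
$\Psi_{z_0}>\kappa_1hK\rho(N/K)$ with probability at least $1/2$. The result follows from
\eqref{eq:cost}, \eqref{eq:gap} and \eqref{eq:scale}.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\varepsilon\in(0,1)$, and consider the deployment team of Section
\ref{sec:team}. There are $\kappa>0$ and $N_0$ such that
\[
\Delta^N(B)\ge\kappa\,\psi_d(N,B)\qquad\text{for all }N\ge N_0\text{ and }
0\le B\le(1-\varepsilon)N\log_2e.
\]
The same bound holds for variable-length messages satisfying \eqref{eq:entropy}.
\end{theorem}
\begin{proof}
If $d\le2$ and $B\le\kappa_0N$, apply Proposition \ref{prop:low}. In all other cases
$\psi_d(N,B)\le CN^{-1/d}$, and Proposition \ref{prop:high} applies.
\end{proof}

Theorems \ref{thm:exact}, \ref{thm:upper} and \ref{thm:lower} together determine the
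worst case.

\begin{corollary}\label{cor:main}
Fix $d,M,\alpha,\beta,T$ and constants $L,L_1,L_2$ as in Assumption \ref{ass:lip}. Let
$\overline\Delta^N(B)$ be the supremum of $\Delta^N(B)$ over all teams satisfying
Assumptions \ref{ass:cont} and \ref{ass:lip} with these parameters. For each
$\varepsilon\in(0,1)$ and all large $N$,
\begin{align*}
\kappa\,\psi_d(N,B)\le\overline\Delta^N(B)&\le C\,\psi_d(N,B)
&&\text{if }0\le B\le(1-\varepsilon)N\log_2e,\\
\overline\Delta^N(B)&=0&&\text{if }B\ge N\log_2e+2\log_2N.
\end{align*}
\end{corollary}

In the deployment team, only the first action matters and $\mu_0$ can be described with
$O(\log N)$ bits. For these teams, therefore, $N\log_2e+O(\log N)$ bits still suffice when
the empirical measures are not supplied and the broadcast is added directly to the
decentralized information structure of \cite{BSSBY}. The lower bound applies to that
structure as well.

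\section{Conclusion}
We have determined how much public communication can improve on cluster-symmetric
independent policies in finite Lipschitz teams that share their empirical measures. In the
worst case, $B$ bits reduce the loss by a factor of order $\sqrt{B+1}$ in dimension one and
affect only a logarithmic factor in dimension two. In higher dimensions they leave its order
unchanged at every fixed rate below $\log_2e$ bits per agent. Above that rate the centralized
optimum is attained. We have not determined how the constant in the loss vanishes as
$\varepsilon\to0$, and our coordinator searches a list of size $2^B$. Efficient encoders, and
the general tradeoff when the empirical measures must also be transmitted, are left open.

\appendix
\section{Dynamic Programming Estimates}\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:dp}]
Multiply the definition of $\ell_t$ by $\beta^t$, take expectations and sum. The terms in
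$V_t$ telescope, and the remainder vanishes because $V_T=0$ or, for $T=\infty$, because $V_t$
is uniformly bounded. This proves \eqref{eq:pd}.

We next show that $V_t$ is Lipschitz for $W$, uniformly in $N$. The $W_1$ distance between two
empirical measures with equally many points is attained by a matching. Given joint states
$x,x'$ with empirical measures $\mu,\mu'$, we may therefore reorder $x'$ within clusters so that
\[
\sum_j\frac1{N_j}\sum_{i\in\mc C_j}\mathsf d(x^i,x'^i)=W(\mu,\mu').
\]
This does not change $V_t(x')$. Apply the same joint action and the same disturbances at both
states. By Assumption \ref{ass:lip}(i), the stagewise costs differ by at most
$(1+M)L\,W(\mu,\mu')$. By (ii), the next empirical measures are at expected distance at most
$(L_1+ML_2)W(\mu,\mu')$. Backward induction shows that every $V_t$ has Lipschitz constant at most
\[
\Lambda=(1+M)L\sum_{k<T}\big(\beta(L_1+ML_2)\big)^k,
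\]
which is finite by (iv). For $T=\infty$, pass to the limit in value iteration.

Finally, consider two joint actions at the same joint state. Match their post-decision states
optimally within each cluster, and give matched agents the same disturbance. By (iii), the next
empirical measures are at expected distance at most $L\sum_jW_1(\vartheta^j,\vartheta'^j)$. This
proves \eqref{eq:lip} with $C_0=\Lambda L$.
\end{proof}

\section{Matching Estimates below a Fixed Scale}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:fourier}]
The first inequality is the triangle inequality. For the second, we begin with $h=1$ and $n\ge1$
and follow the method of \cite{BL}. Extend a test function $\phi$ by reflections to a $2$-periodic
function. Its Fourier coefficients satisfy
$\sum_{k\in\mathbb Z^d}(1+\|k\|_2^2)|\hat\phi_k|^2\le C$. Multiplying them by
$e^{-r^2\|k\|_2^2}$ is a Gaussian convolution, which changes $\phi$ uniformly by at most $Cr$.

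The expected total variation of $\nu$ is at most $2n$. By independence and centering,
\[
\E\Big|\int e^{\mathrm i\pi k\cdot y}\,\nu(dy)\Big|^2\le\sum_i\E\big[|\xi_i|([0,1]^d)^2\big]\le4n.
\]
The Cauchy--Schwarz inequality now gives
\[
\E\|\nu\|_1\le Cnr+C\Big(n\sum_{k\in\mathbb Z^d}\frac{e^{-2r^2\|k\|_2^2}}{1+\|k\|_2^2}\Big)^{1/2}.
\]
For $r\le1$, the sum is at most $C$ if $d=1$, $C\ln(e+1/r)$ if $d=2$, and $Cr^{2-d}$ if $d\ge3$.
Taking $r=n^{-1/d}$ gives $\E\|\nu\|_1\le C\rho(n)$.

This argument used $n$ only through the bound on the sum of the expected total variations. We may
therefore apply it to each rescaled cell, and obtain $\E\|\nu|_{D_k}\|_h\le Ch\rho(n_k)$. This is
trivial when $n_k=0$. Sum over $k$ and use the concavity of $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:akt}]
For $d\le2$ and every $n\ge1$, independent uniform points $Y_1,\dots,Y_n$ in $[0,1]^d$ satisfy
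\begin{equation}\label{eq:AKT}
\E\,W_1\Big(\frac1n\sum_i\delta_{Y_i},\mathrm{Leb}\Big)\ge\kappa\,\frac{\rho(n)}n.
\end{equation}
For $d=1$, test against $\pm y$ and use the central limit theorem. For $d=2$, the theorem of
\cite{AKT} states that the optimal matching between two independent such samples has total length at
least $\kappa\sqrt{n\ln n}$ with probability tending to one. This gives \eqref{eq:AKT} by the
triangle inequality, after decreasing $\kappa$ to cover small $n$.

Put $a=q/K$, and let $\mc Y$ consist of $q$ independent uniform points. We first bound $R_h(\mc Y)$
from below. In each cell take the concentric cube of side $h/2$. On each of these inner cubes choose
any $1$-Lipschitz function vanishing at the center. These functions are bounded by $h/4$, and the
inner cubes are at least $h/2$ apart. So they have a common extension that is a test function for
$\|\cdot\|_h$.

Discard the points outside the inner cubes, which can only decrease $R_h$. Condition on the number
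$n_k$ of points in each inner cube. By the symmetrization inequality and \eqref{eq:AKT}, rescaled,
the $k$-th cube contributes at least $\kappa h\rho(n_k)$ in expectation. For large $a$ we have
$n_k\ge a/8$ with probability at least $1/2$. Hence, for some $\kappa_3>0$,
\begin{equation}\label{eq:iid}
\E R_h(\mc Y)\ge\kappa_3hK\rho(a).
\end{equation}

It remains to replace $\mc Y$ by $G_q$. Let $b_0\ge49$ be a constant and assume $q\ge b_0$. Partition
$[0,1]^d$ into equal cubes of side $r$, chosen so that $b:=qr^d\in[b_0,4b_0]$. Each of them contains at
least
\[
q(r-3q^{-1/d})^d\ge b-6\sqrt b
\]
points of $G_q$. Indeed, every box in the construction of $G_q$ that meets the open concentric cube
of side $r-3q^{-1/d}$ has its center in the larger cube.

Within each cube, match as many points of $\mc Y$ as possible to distinct points of $G_q$. The number
of points of $\mc Y$ in the cube has mean $b$ and variance at most $b$. The expected total number of
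unmatched points of $\mc Y$ is therefore at most $7q/\sqrt b$. Matched points move by at most $r$ each.
By Lemma \ref{lem:fourier}, any multiset $A$ satisfies $R_h(A)\le ChK\rho(|A|/K)$. Subadditivity,
monotonicity and Jensen's inequality yield
\begin{align*}
\E R_h(\mc Y)&\le R_h(G_q)+qr+ChK\rho\big(7a/\sqrt b\big)\\
&\le R_h(G_q)+4b_0\,q^{1-1/d}+Cb_0^{-1/4}hK\rho(a),
\end{align*}
where we used $\rho(ta)\le\sqrt t\,\rho(a)$ for $t\le1$ and $d\le2$. Choose $b_0$ so that
$Cb_0^{-1/4}\le\kappa_3/4$. By \eqref{eq:neglect}, we can then choose $a_0\ge b_0$ so that the middle
term is at most $\frac14\kappa_3hK\rho(a)$ for $a\ge a_0$. With \eqref{eq:iid}, this gives
$R_h(G_q)\ge\frac12\kappa_3hK\rho(a)$.
\end{proof}

\end{document}
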